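# Blind Windows in Integral Concurrent Learning: Sharp Local Counts and the Arithmetic Kakeya Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral concurrent learning identifies $m$ parameters when the regressor, integrated over a window of fixed length, has full rank on the stored data. A regressor can be exciting on $[0,T]$ although no data from $[0,T]$ meet this condition. The window length is then called blind. This note shows that blind lengths have no accumulation point in $(0,T/2)$, and that the threshold $T/2$ is sharp. It then counts pairwise incommensurable blind lengths in a sufficiently narrow tuning range, of width $O(T/m)$. For a range between $T/3$ and $T/2$, the largest count is exactly $m(m+1)/2$. Between $T/(L+1)$ and $T/L$, for fixed $L\ge2$, it is $m^{\gamma_L+o(1)}$, where $\gamma_L>1$ is the Katz–Tao exponent for $L$-term progressions. The same exponent governs a search over equally spaced, incommensurable windows in such a range. A near-linear guarantee for that search as $L\to\infty$ is therefore equivalent to the arithmetic Kakeya conjecture. If the trial windows are chosen freely in the range, exactly $\lceil Lm/(L-1)\rceil$ are needed.

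**Index Terms:** Adaptive Control, Finite Excitation, Arithmetic Progressions

## I. Introduction

An adaptive controller can learn its parameters only from informative data. Concurrent learning expresses this requirement as a rank condition on a finite stack of stored data [2]. The integral concurrent learning (ICL) method of Parikh, Kamalapurkar and Dixon [1] avoids state derivatives by integrating the model over a window, whose length is a tuning parameter. Its convergence theorem assumes that the *integrated* regressor has full rank by some time $T$. This is stronger than finite excitation of the regressor itself, the type of condition used in, e.g., [3]. Recent work has changed how the stored information is interpreted and weighted [4], [5]. The question here is whether ordinary finite excitation can replace the hypothesis of [1], and how many window lengths must then be tried.

One obstruction is familiar: a moving integral annihilates every sinusoid whose period divides the window. Such resonances govern boxcar deconvolution [6]. Conditions for persistent excitation to survive a filter are given in [7], and generic choices of operators are studied for periodic excitation in [8]. For a finite record, the closest result I know is the theorem of Fine and Wilf [9]: a continuous function with incommensurable periods $\Delta_1,\Delta_2$ on an interval of length $\Delta_1+\Delta_2$ is constant. That theorem and its extensions to more periods [10] concern a single function, which corresponds to one parameter. With $m$ parameters, each window can hide a different direction. I know of no earlier bound for that problem.

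Resonance alone would allow $m$ incommensurable windows to fail. This note shows that a finite record allows many more, because pulses can lie along overlapping arithmetic progressions. Within a narrow tuning range, resonances and progressions account for every failure. The worst-case count is therefore governed by the sums-differences problem of Katz and Tao [11], [12]. The results concern rank on a fixed record, not the size of the smallest eigenvalue.

The proofs borrow three ideas. Passing from a subspace to its set of leading exponents is standard in linear analogues of additive combinatorics [13]. Continuation through a convolution equation comes from the theory of mean-periodic functions [14]. The reduction to equally spaced differences in Theorem 5 is due to Green and Ruzsa [12].

## II. Tuning Objective

Consider the system of [1],
$$\dot x=Y(x,t)\theta+u,\qquad x\in\mathbb R^n,\quad \theta\in\mathbb R^m,$$
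and write $\phi(t)\triangleq Y(x(t),t)$. Under the ICL controller with window length $\Delta$, the tracking error $e$ and the parameter error $\tilde\theta$ satisfy
$$\dot e=\phi\tilde\theta-Ke,\qquad \dot{\tilde\theta}=-\Gamma\phi^\top e-k_{CL}\Gamma H\tilde\theta, \tag{1}$$
where the gains are positive definite and
$$H\triangleq\sum_{i=1}^N\mathcal Y_\Delta(t_i)^\top\mathcal Y_\Delta(t_i),\qquad \mathcal Y_\Delta(t)\triangleq\int_{t-\Delta}^t\phi(\tau)\,d\tau .$$
By [1, Theorem 2], both errors decay exponentially if $H$ is uniformly positive definite from some time $T$ on.

Fix $T$. The restriction of $\phi$ to $[0,T]$, assumed piecewise continuous, is the *record*. All windows are compared on the same record. This is the situation if the stack is left empty until time $T$, or if $Y$ does not depend on $x$.

For $v\in\mathbb R^m$, let $f_v(t)\triangleq\int_0^t\phi(\tau)v\,d\tau$. A window $\Delta\in(0,T)$ is *blind* if some $v\neq0$ satisfies
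$$f_v(t+\Delta)=f_v(t),\qquad \forall t\in[0,T-\Delta]. \tag{2}$$
In that case $Hv=0$ for every stack drawn from the record, whatever its size. If $\Delta$ is not blind, the kernels of $\mathcal Y_\Delta(t)$, $\Delta<t\le T$, have trivial intersection. Some $m$ of them then have trivial intersection, and the convergence theorem applies with $N=m$.

A *list* is a finite set of windows. It is *$m$-safe* if, for every record with $m$ parameters that satisfies Assumption 1 below, at least one of its windows is not blind. The objective is to determine how long a safe list must be.

A set of windows is *incommensurable* if the ratio of any two distinct members is irrational. Some such restriction is needed in upper bounds, since one sinusoid of period $h$ makes every multiple of $h$ blind.

## III. Excitation Analysis

Let $L\ge2$ be an integer. For a finite set $D\subset\mathbb R$, let $\kappa_L(D)$ be the least $k$ for which there are starting points $s_d\in\mathbb R$ with
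$$\big|\{s_d+id:\ d\in D\}\big|\le k,\qquad i=0,\dots,L-1. \tag{3}$$
This quantity is monotone, subadditive under unions, and at most $|D|$. It is unchanged by translating or dilating $D$. Define
$$M_L(k)\triangleq\max\{|D|:\kappa_L(D)\le k\},\qquad \gamma_L\triangleq\sup_{k\ge2}\frac{\log M_L(k)}{\log k}.$$

Two terms determine a progression, so $M_L(k)\le k^2$. The sets $D+\omega D'$ with generic $\omega$ show that $M_L(kk')\ge M_L(k)M_L(k')$. Together with monotonicity, this gives
$$k^{\gamma_L-o(1)}\le M_L(k)\le k^{\gamma_L}. \tag{4}$$
Taking $D=\{1-L,\dots,0,1\}$ and $s_d=d^2$ produces a coincidence in (3) for every $i$. Hence $M_L(L)\ge L+1$, and $\gamma_L>1$.

The $\gamma_L$ are the sums-differences exponents for equally spaced slices. It is known that $\gamma_2=2$, that $1.77<\gamma_3\le 11/6$ [15], [11], and that $\lim_L\gamma_L<1.68$ [16]. The *arithmetic Kakeya conjecture* is the statement that $\gamma_L\to1$ [12]. No proof below uses these numerical bounds or assumes the conjecture.

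**Assumption 1.** The record is exciting: $\int_0^T\phi^\top\phi\,dt$ is positive definite. Equivalently, $f_v$ is nonconstant for every $v\ne0$.

**Assumption 2.** The tuning range $I\triangleq[a,a+w]$, with $a,w>0$, satisfies
$$La+(Lm+1)w\le T, \tag{5}$$
$$T+(Lm+1)w\le (L+1)a. \tag{6}$$

For any fixed $a\in(T/(L+1),T/L)$, Assumption 2 holds whenever $w\le cT/m$, where $c>0$ depends only on $a/T$.

**Theorem 1.** *Let Assumption 1 and (5) hold, and let $D$ be any set of blind windows in $I$. There are an integer $0\le r\le m$ and a partition $D=D_0\cup D_1$ such that $D_0$ lies in a union of at most $r$ lattices $p\mathbb Z$, $p>0$, and*
$$|D_1|\le\binom{m-r+1}{2},\qquad \kappa_L(D_1)\le m-r. \tag{7}$$
*In particular, if $D$ is incommensurable, then*
$$|D|\le \frac{m(m+1)}2,\qquad \kappa_L(D)\le m. \tag{8}$$

*Proof:* For each $\Delta\in D$, choose $v_\Delta\neq0$ satisfying (2).

*Step 1: the partition.* Let $R$ be the ring of finite formal sums $\sum_\alpha c_\alpha z^\alpha$ with real coefficients and real exponents. For $P\neq0$, let $\operatorname{ord}P$ be its least exponent. Orders add under multiplication, so $R$ is an integral domain. Let $\mathbb K$ be its field of fractions.

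Divide $\mathbb K^{Lm}$ into blocks $0,\dots,L-1$ of size $m$. Write $[v]_i$ for the vector with $v$ in block $i$ and zeros elsewhere. Let $\mathcal S$ be the $\mathbb K$-span of
$$[v_\Delta]_i-z^{\Delta-a}[v_\Delta]_{i+1},\qquad \Delta\in D,\quad 0\le i\le L-2. \tag{9}$$
Put
$$D_0\triangleq\{\Delta\in D:[v_\Delta]_0\in\mathcal S\},\qquad D_1\triangleq D\setminus D_0.$$
Let $W$ be the real span of $\{v_\Delta:\Delta\in D_0\}$, and let $r\triangleq\dim W$. By (9), $[v]_i\in\mathcal S$ for all $v\in W$ and all $i$.

*Step 2: the windows in $D_1$.* Let $D'\subset D_1$ be finite. A vector space over an infinite field is not a finite union of proper subspaces. Hence some $\mathbb K$-linear functional $\ell$ vanishes on $\mathcal S$ and on none of the vectors $[v_\Delta]_0$, $\Delta\in D'$. After clearing denominators, $P_i(v)\triangleq\ell([v]_i)$ defines real-linear maps $P_i:\mathbb R^m\to R$. They vanish on $W$, and
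$$P_i(v_\Delta)=z^{-i(\Delta-a)}P_0(v_\Delta)\neq0,\qquad \Delta\in D'.$$
With $s_\Delta\triangleq-\operatorname{ord}P_0(v_\Delta)$, it follows that
$$s_\Delta+i\Delta=ia-\operatorname{ord}P_i(v_\Delta).$$
Elements of distinct orders are linearly independent over $\mathbb R$, and the image of $P_i$ has dimension at most $m-r$. Thus $\kappa_L(D')\le m-r$.

Next consider the two-variable products
$$P_0(v_\Delta)(z_1)\,P_1(v_\Delta)(z_2),\qquad \Delta\in D'.$$
Their lexicographically least exponent pairs are $(-s_\Delta,\ a-s_\Delta-\Delta)$. These pairs are distinct, so the products are linearly independent. If $u_1,\dots,u_{m-r}$ is a basis of a complement of $W$, every product lies in the real span of
$$P_0(u_k)(z_1)P_1(u_l)(z_2)+P_0(u_l)(z_1)P_1(u_k)(z_2),\qquad k\le l.$$
Therefore $|D'|\le\binom{m-r+1}{2}$. So $D_1$ is finite, and taking $D'=D_1$ proves (7).

*Step 3: a common recurrence on $D_0$.* Suppose $D_0$ is nonempty. Choose a basis $b_1,\dots,b_d$ of $\mathcal S$ among the vectors (9), so that $d\le Lm$. Choose a nonzero $d\times d$ minor
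$$q=\sum_{k=1}^{k_0}q_kz^{\alpha_k},\qquad \alpha_1<\dots<\alpha_{k_0},\quad q_k\ne0,$$
of the matrix they form. The entries of (9) have exponents in $[0,w]$, so $\alpha_k\in[0,dw]$. For $\Delta\in D_0$, Cramer's rule gives
$$q\,[v_\Delta]_0=\sum_{j=1}^d c_jb_j, \tag{10}$$
where each $c_j\in R$ has exponents in $[0,(d-1)w]$.

For $t\in[0,a+w]$, define a real-linear map on the vectors with exponents in $[0,Lmw]$ by
$$z^\alpha[v]_i\mapsto f_v(t+ia+\alpha).$$
By (5), every argument lies in $[0,T]$. By (2), the map annihilates $z^\alpha b_j$ for $0\le\alpha\le(d-1)w$. Applying it to (10) yields
$$\sum_kq_kf_{v_\Delta}(t+\alpha_k)=0,\qquad \forall t\in[0,a+w].$$

Let $g_\Delta$ be the continuous $\Delta$-periodic function on $\mathbb R$ that equals $f_{v_\Delta}$ on $[0,T]$. Let $G$ be the real span of these functions for $\Delta\in D_0$. Since $[0,a+w]$ contains a full period of each $g_\Delta$,
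$$\sum_kq_kg(t+\alpha_k)=0,\qquad \forall t\in\mathbb R,\quad \forall g\in G. \tag{11}$$

Suppose $g\in G$ vanishes on $[0,T]$. If $k_0=1$, then (11) gives $g=0$. Otherwise, (11) expresses $g(t)$ through earlier values, at lags between $\alpha_{k_0}-\alpha_{k_0-1}>0$ and $Lmw<T$. The vanishing therefore spreads to the right in steps of fixed length, and likewise to the left. So restriction to $[0,T]$ maps $G$ injectively into $\{f_v:v\in W\}$, and $\dim G\le r$.

*Step 4: the lattices.* For $\omega>0$, the Fourier coefficient
$$\hat g(\omega)\triangleq\lim_{S\to\infty}\frac1S\int_0^Sg(t)\exp(-\mathrm i\omega t)\,dt$$
is a real-linear function of $g\in G$. The common kernel of all these functions is the common kernel of at most $r$ of them, with frequencies $\omega_k$. Each $g_\Delta$ is periodic and nonconstant, so it lies outside that kernel. Hence $\hat g_\Delta(\omega_k)\ne0$ for some $k$, which forces $\Delta\in(2\pi/\omega_k)\mathbb Z$.

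Finally, an incommensurable set meets each lattice at most once. In that case $|D_0|\le r$, and (8) follows from (7). ∎

The bounds (8) also apply to sampled records. Suppose $\phi$ is constant on sampling intervals of length $h$, and $D\subset h\mathbb Z$. Then each $g\in G$ is linear between samples, so $\hat g(\omega)=0$ at every positive multiple of $2\pi/h$. No such frequency is needed in Step 4, and (8) holds whenever the buffer lengths $\Delta/h$ are pairwise coprime.

**Theorem 2.** *Under Assumption 1, the blind windows have no accumulation point in $(0,T/2)$. For every $b\in(T/2,T)$, there is a smooth exciting record with $n=m=1$ for which all windows in $[b,T)$ are blind.*

*Proof:* Every point of $(0,T/2)$ is interior to a range satisfying (5) with $L=2$. By Theorem 1, that range contains finitely many blind windows.

For the second claim, take $\phi=\dot\beta$, where $\beta\ne0$ is smooth and supported in $(T-b,b)$. Both sides of (2) vanish when $\Delta\ge b$. ∎

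Thus finite excitation yields the hypothesis of [1], with the same $T$, for all but countably many $\Delta\le T/2$. The exceptional set depends on the record.

The lower bounds use pulse trains. A *$\Delta$-comb* is a nonzero function $c:\mathbb R\to\mathbb R$, with finite support in $(0,T)$, such that $c(t+\Delta)=c(t)$ on $[0,T-\Delta]$. Every window has a comb: take the indicator of $(s+\Delta\mathbb Z)\cap[0,T]$ for a progression that avoids $0$ and $T$.

Under Assumption 2, put $\Omega_0\triangleq(T-La,\ a)$. For $s\in\Omega_0$ and $\Delta\in I$,
$$s-\Delta<0<s,\qquad s+(L-1)\Delta<T<s+L\Delta. \tag{12}$$
The indicator of $\{s+i\Delta:0\le i<L\}$ is then a $\Delta$-comb.

**Lemma 1.** *Suppose that the windows of a list $D$ have combs $c_\Delta$ spanning a space of dimension at most $m$. Then all of them are blind for one smooth record with $n=1$, support in $(0,T)$, and $\int_0^T\phi^\top\phi\,dt=I_m$.*

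*Proof:* Let $\beta\neq0$ be smooth and supported near $0$, and put $g_\Delta(t)\triangleq\sum_sc_\Delta(s)\beta(t-s)$. Then
$$g_\Delta(t+\Delta)-g_\Delta(t)=\sum_s\big(c_\Delta(s+\Delta)-c_\Delta(s)\big)\beta(t-s).$$
The nonzero coefficients occur at finitely many points outside the closed interval $[0,T-\Delta]$. If the support of $\beta$ is small enough, each $g_\Delta$ is therefore a nonzero element of $C_c^\infty(0,T)$ satisfying (2).

These functions lie in an $m$-dimensional subspace of $C_c^\infty(0,T)$. Choose a basis $F_1,\dots,F_m$ of it with orthonormal derivatives, and set $\phi=[\dot F_1\ \cdots\ \dot F_m]$. ∎

**Theorem 3.** *Every $m$-safe list $D\subset(0,T)$ satisfies*
$$\sum_{\Delta\in D}(T-\Delta)\ge mT. \tag{13}$$
*Under Assumption 2, the shortest $m$-safe list in $I$ has exactly $\lceil Lm/(L-1)\rceil$ windows. Every list of that size in $I$ that is linearly independent over $\mathbb Q$ is $m$-safe.*

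*Proof:* *Necessity.* Let $\mu$ be Lebesgue measure. For an open set $\Omega\subset(0,T)$, put
$$E_\Delta\triangleq[0,T-\Delta]\cap\big(\Omega\cup(\Omega-\Delta)\big).$$
The first step is to show that $D$ is not safe if
$$\sum_{\Delta\in D}\mu(E_\Delta)<m\,\mu(\Omega). \tag{14}$$

The additive group generated by $D$ is free abelian of finite rank. Let $Q$ be a large box in it, and let $Q^+\triangleq Q\cup\bigcup_\Delta(Q-\Delta)$. The ratio $|Q^+|/|Q|$ tends to one as the box grows. By (14), $Q$ can be chosen with
$$|Q^+|\sum_\Delta\mu(E_\Delta)<m|Q|\,\mu(\Omega).$$
The two sides are the integrals over $s\in\mathbb R$ of the two sides of
$$\sum_\Delta\big|(s+Q^+)\cap E_\Delta\big|<m\,\big|(s+Q)\cap\Omega\big|. \tag{15}$$
Hence (15) holds for some $s$.

Let $v_\Delta\triangleq(1,\Delta,\dots,\Delta^{m-1})^\top$. Seek $c:\mathbb R\to\mathbb R^m$, supported on $(s+Q)\cap\Omega$, such that
$$v_\Delta^\top\big(c(t+\Delta)-c(t)\big)=0,\qquad \Delta\in D,\quad t\in[0,T-\Delta].$$
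An equation is vacuous unless $t\in(s+Q^+)\cap E_\Delta$. By (15) there are more unknowns than equations, so a solution $c\ne0$ exists.

The space $\{v:v^\top c\equiv0\}$ has some dimension $k<m$. By the Vandermonde determinant, it contains at most $k$ of the $v_\Delta$. Give those windows arbitrary combs. The other windows have the combs $v_\Delta^\top c$, which span at most $m-k$ dimensions. By Lemma 1, $D$ is not safe.

Taking $\Omega=(0,T)$ proves (13). Under Assumption 2, take instead the union of the disjoint intervals $\Omega_i\triangleq\Omega_0+ia$, $0\le i<L$. Each has length $\rho\triangleq(L+1)a-T$. For $\Delta\in I$, both $\Omega_{L-1}$ and $\Omega_0-\Delta$ miss $[0,T-\Delta]$. Also, $\Omega_{i+1}-\Delta$ is a shift of $\Omega_i$ by at most $w$. Hence $\mu(E_\Delta)\le(L-1)(\rho+w)$. If $(L-1)|D|<Lm$, then (6) gives
$$\sum_\Delta\mu(E_\Delta)\le(Lm-1)(\rho+w)<Lm\rho=m\,\mu(\Omega),$$
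so $D$ is not safe.

*Sufficiency.* Let $D\subset I$ be linearly independent over $\mathbb Q$, with $J\triangleq|D|\ge Lm/(L-1)$. Suppose all its windows are blind for an exciting record. By (8), there are starting points satisfying (3) with $k=m$.

For each $i$, partition $D$ according to the value of $s_\Delta+i\Delta$. Place a spanning tree on each class, and give its edges color $i$. Each color has at least $J-m$ edges, so there are at least $L(J-m)\ge J$ edges on $J$ vertices. The resulting multigraph has a cycle $\Delta_1,\dots,\Delta_k$, possibly of length two. If the edge from $\Delta_j$ to $\Delta_{j+1}$ has color $i_j$, then
$$s_{\Delta_j}-s_{\Delta_{j+1}}=i_j(\Delta_{j+1}-\Delta_j).$$
Summing around the cycle gives $\sum_j(i_{j-1}-i_j)\Delta_j=0$. By independence, all the colors agree. This is impossible, because the edges of one color form a forest. ∎

For one parameter and two windows, (13) is the Fine–Wilf condition $T\ge\Delta_1+\Delta_2$. The next result shows that pairwise incommensurability is much weaker than linear independence.

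**Theorem 4.** *Let Assumption 2 hold. An incommensurable list $D\subset I$ is $m$-safe if $\kappa_L(D)>m$, and is not $m$-safe if $\kappa_L(D)\le m/L$. The largest number $B$ of incommensurable windows in $I$ that can be blind for one exciting record satisfies*
$$M_L(\lfloor m/L\rfloor)\le B\le M_L(m). \tag{16}$$
*Hence $B=m^{\gamma_L+o(1)}$ as $m\to\infty$ with $L$ fixed. For $L=2$,*
$$B=\frac{m(m+1)}2. \tag{17}$$

*Proof:* The safety claim and all the upper bounds follow from (8).

Let $k\triangleq\kappa_L(D)\le m/L$, and take starting points as in (3). Suppose two consecutive starting values differ by more than $(L-1)w$. For every $i<L$, the $i$th terms of the progressions starting above this gap exceed those of the progressions starting below it. Sliding the upper group down, until the gap equals $(L-1)w$, therefore increases none of the counts in (3).

After this has been done at every such gap, the starting points span at most $(k-1)(L-1)w<mw$. By (6), they can be translated into $\Omega_0$. By (12), the indicators of the progressions are then combs. Together they are supported on at most $Lk\le m$ points, so Lemma 1 shows that $D$ is not safe.

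Now take a set $D'$ attaining $M_L(\lfloor m/L\rfloor)$. For small $\lambda>0$, there is an interval of $\alpha$ with $\alpha+\lambda D'\subset I$. A prescribed rational ratio between two given members determines $\alpha$. So all but countably many choices give an incommensurable list. This proves (16), and (4) gives the asymptotic formula.

For $L=2$, choose $b_0,\dots,b_m\in[a/2,(a+w)/2]$ linearly independent over $\mathbb Q$. The $m(m+1)/2$ sums $b_k+b_l$, $k<l$, form an incommensurable list in $I$. Put
$$c_k\triangleq\mathbf 1_{\{T/2-b_k\}}-\mathbf 1_{\{T/2+b_k\}}.$$
Then
$$c_k-c_l=\mathbf 1_{\{T/2-b_k,\ T/2+b_l\}}-\mathbf 1_{\{T/2-b_l,\ T/2+b_k\}}. \tag{18}$$
Both pairs have difference $b_k+b_l$, and by (6) both start in $\Omega_0$. So $c_k-c_l$ is a $(b_k+b_l)$-comb. These combs span $m$ dimensions, and Lemma 1 proves (17). ∎

The large blind lists of Theorem 4 need not be irregular. Call a list $\{\Delta_0+jh:0\le j<J\}$ a *grid* if $h>0$ and $\Delta_0/h$ is irrational. Every grid is incommensurable.

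**Theorem 5.** *Let Assumption 2 hold, and consider a grid of $J$ windows in $I$. It is $m$-safe if $J>m^{\gamma_L}$. For every $\varepsilon>0$, it is not $m$-safe if $J\le m^{\gamma_L-\varepsilon}$ and $m\ge m_0(L,\varepsilon)$.*

*Consequently, the arithmetic Kakeya conjecture is equivalent to the following statement. For every $\varepsilon>0$ there is an $L$ such that, for all large $m$, every grid of at least $m^{1+\varepsilon}$ windows in a range satisfying Assumption 2 is $m$-safe.*

*Proof:* The first claim follows from (4) and (16). The second rests on the following estimate, valid for every real set $D$ with $|D|=J$:
$$\kappa_L(\{0,\dots,J-1\})\le L^2(1+6\ln J)\,\kappa_L(D). \tag{19}$$
Its proof follows [12].

Take optimal starting points $s_d$ for $D$. Let $\chi$ be a uniformly random homomorphism from the group generated by all $d$ and $s_d$ to $\mathbb R/\mathbb Z$. Represent its values in $[0,1)$, and put $\psi\triangleq\lfloor J\chi\rfloor$. For $d\ne d'$, the value $\chi(d-d')$ is uniform, so $\psi(d)=\psi(d')$ has probability at most $2/J$. Some $\chi$ therefore gives at most $3J$ ordered pairs with $\psi(d)=\psi(d')$, diagonal pairs included. By the Cauchy–Schwarz inequality, $|\psi(D)|\ge J/3$. Moreover,
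$$\psi(s_d)+i\psi(d)-\psi(s_d+id)\in\{-i,\dots,0\}+J\{0,\dots,i\},$$
so $\kappa_L(\psi(D))\le L^2\kappa_L(D)$.

Translate $\psi(D)$ by a uniform integer in $[1-J,J-1]$. Each point of $\{0,\dots,J-1\}$ is covered with probability at least $1/6$. With $\lfloor1+6\ln J\rfloor$ independent translates, the expected number of uncovered points is less than one. Some choice covers them all, and subadditivity proves (19).

Now let $J\le m^{\gamma_L-\varepsilon}\le m^2$, and put
$$k\triangleq\left\lfloor \frac{m}{L^3(1+12\ln m)}\right\rfloor.$$
By (4), $M_L(k)\ge J$ for large $m$. By (19) and affine invariance, the grid has $\kappa_L\le m/L$. It is therefore not safe, by Theorem 4.

The first two claims show that the final statement holds exactly when $\inf_L\gamma_L=1$. Since $\gamma_L$ is nonincreasing in $L$, this is the conjecture. ∎

## IV. Example

An explicit record attains (17) with the four parameters and the 100 second duration of the simulation in [1]. Let $m=4$, $T=100$ and $I=[40,42]$, so that Assumption 2 holds with $L=2$. Put
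$$h=\frac{\sqrt2}{10},\qquad (b_0,\dots,b_4)=(20,\ 20+h,\ 20+2h,\ 20+4h,\ 20+7h).$$
Choose a smooth $\beta$ supported in $(-h/2,h/2)$ with $\int\dot\beta^2\,dt=1/2$, and define
$$p_k(t)\triangleq\beta(t-50+b_k)-\beta(t-50-b_k).$$
The plant is
$$\dot x=\begin{bmatrix}\dot p_1-\dot p_0&\dot p_2-\dot p_0&\dot p_3-\dot p_0&\dot p_4-\dot p_0\end{bmatrix}\theta+u.$$

The pulses have disjoint supports, so the excitation Gramian has eigenvalues $1,1,1,5$. Nevertheless, (18) shows that the ten windows in Table I are blind. There, $\mathbf e_k$ denotes the $k$th coordinate vector.

**Table I.** Blind windows $\Delta=40+jh$ and the directions they hide.

| $j$ | Hidden direction | $j$ | Hidden direction |
|---|---|---|---|
| 1 | $\mathbf e_1$ | 6 | $\mathbf e_2-\mathbf e_3$ |
| 2 | $\mathbf e_2$ | 7 | $\mathbf e_4$ |
| 3 | $\mathbf e_1-\mathbf e_2$ | 8 | $\mathbf e_1-\mathbf e_4$ |
| 4 | $\mathbf e_3$ | 9 | $\mathbf e_2-\mathbf e_4$ |
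| 5 | $\mathbf e_1-\mathbf e_3$ | 11 | $\mathbf e_3-\mathbf e_4$ |

Nine consecutive grid windows fail. By Theorem 1, no eleventh window of this grid in $I$ is blind. By Theorem 3, any eight rationally independent windows in $I$ form a safe list, and no seven windows in $I$ do.

The loss of rank can prevent parameter convergence. Use a window from Table I, with hidden direction $v$. Fill the stack from the record at time $T$, and then hold it fixed. The regressor vanishes afterward, so (1) keeps $v^\top\Gamma^{-1}\tilde\theta$ constant. On $[0,T]$ the error system is linear, with an invertible transition matrix. Hence $\tilde\theta$ fails to converge to zero for all initial errors outside a hyperplane, whatever the gains and the stack size. This conclusion requires recording to stop at $T$, since later data can restore the rank.

## V. Conclusion

On a fixed record, ordinary finite excitation supplies the rank condition of ICL for all but countably many windows up to half the record length, and one half is the largest such fraction. In a range satisfying Assumption 2, the best list of trial windows has exactly $\lceil Lm/(L-1)\rceil$ members. A grid needs $m^{\gamma_L+o(1)}$, so any improvement in the exponent of a guarantee for grid search would improve the corresponding sums-differences bound.

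The width restriction has not been removed. A fixed nondegenerate closed subinterval of $(T/(L+1),T/L)$ is covered by $O(m)$ admissible ranges. The largest number of incommensurable blind windows in it therefore lies between $m^{\gamma_L-o(1)}$ and $O(m^{1+\gamma_L})$. I do not know whether the extra factor of $m$ is needed.

## References

[1] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464, 2015.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decis. Control*, 2010.

[3] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

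[5] "Integral directional forgetting control of a robot manipulator with time-varying parameters," arXiv:2612.29392, 2026.

[6] I. M. Johnstone and M. Raimondo, "Periodic boxcar deconvolution and Diophantine approximation," *Ann. Statist.*, vol. 32, 2004.

[7] I. M. Y. Mareels and M. Gevers, "Persistency of excitation criteria for linear, multivariable, time-varying systems," *Math. Control Signals Syst.*, vol. 1, 1988.

[8] S. Aranovskiy, A. Belov, R. Ortega, N. Barabanov, and A. Bobtsov, "Parameter identification of linear time-invariant systems using dynamic regressor extension and mixing," *Int. J. Adapt. Control Signal Process.*, vol. 33, 2019.

[9] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[10] R. Tijdeman and L. Zamboni, "Fine and Wilf words for any periods," *Indag. Math.*, vol. 14, 2003.

[11] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

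[12] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019.

[13] C. Bachoc, A. Couvreur, and G. Zémor, "Towards a function field version of Freiman's theorem," *Algebr. Comb.*, vol. 1, 2018.

[14] L. Schwartz, "Théorie générale des fonctions moyenne-périodiques," *Ann. of Math.*, vol. 48, 1947.

[15] M. Lemm, "New counterexamples for sums-differences," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

[16] N. H. Katz and T. Tao, "New bounds for Kakeya problems," *J. Anal. Math.*, vol. 87, 2002.
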